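\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cen}{\operatorname{cen}}
\newcommand{\val}{\operatorname{val}}

\title{Three Stored Vectors Give Norm Convergence in Distributed Convex Optimization over Arbitrarily Switched Quasi-Nonexpansive Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the minimization of a strongly convex function over the common fixed points of finitely many demiclosed quasi-nonexpansive operators in a Hilbert space. The operators act in an unknown order, and the only assumption on the order is that each operator occurs infinitely often. Under this assumption even products of three orthogonal projections can diverge in norm, and the gradient iteration proposed by Alaviani and Kelkar can fail for every admissible sequence of step sizes. We give an algorithm that converges \emph{in norm along every such order} and stores \emph{three vectors}. It is not told which operator has acted or how many there are, and it needs no constraint qualification. The algorithm is also distributed. Anonymous agents with private costs and operators minimize the largest of their costs over a directed network, with unbounded intercommunication intervals and without doubly stochastic weights or synchronized step sizes. Almost sure and mean square convergence follow for every distribution of such orders. In Euclidean spaces one vector and one scalar per agent suffice. For a single agent under linear regularity, we prove a rate whose constant is independent of the switching.
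\end{abstract}

\section{Introduction}

Many problems in multi-agent optimization require a convex cost to be minimized under constraints that are available only intermittently, because links fail and agents wake at their own pace (see the survey \cite{survey}). An algorithm is called \emph{totally asynchronous} if it needs no bound on the time between two occurrences of a link or a constraint. Such an algorithm works over random networks whose distribution is unknown.

Alaviani and Elia \cite{AE} formulated this task as minimization over the fixed-value points of a random operator in a Hilbert space. Alaviani and Kelkar \cite{AK} observed that state-dependent interactions lead to \emph{quasi-nonexpansive} operators. They stated that a gradient iteration with diminishing step sizes converges whenever the relevant operators occur infinitely often. That statement is false, because during a long silence the iterates drift toward the unconstrained minimizer (see Section 5). The question behind it remains: can any iteration with a fixed amount of memory solve the problem under this assumption?

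Unrestricted orders are a classical difficulty even without a cost. In finite dimensions, products of finitely many continuous paracontractions converge in any order \cite{EKN}. In Hilbert spaces, products of finitely many orthogonal projections converge weakly \cite{AA}, but they may diverge in norm \cite{Pasz}, already for three subspaces \cite{KM}. For projections onto convex sets, \cite{DR} proves weak convergence for three sets. Other results assume regularity of the sets \cite{Bau}, a nonempty interior \cite{KRZ}, or a restricted order \cite{EM}.

With a cost, the methods of Halpern \cite{Halpern}, Yamada \cite{Yamada} and Haugazeau \cite{Haug} converge in norm with fixed memory. Their convergence theorems require the operators to return within a bounded time, or impose a related condition on the order (see \cite{Comb,GRZ}). Dykstra's method allows more general orders \cite{HD}, but it keeps one vector for each set and must be told which set acts. Shrinking projection methods \cite{TTK} keep every past half-space.

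Distributed algorithms for common fixed points, such as \cite{FM,LF}, assume bounded intercommunication intervals. Without such a bound, ordinary averaging over a directed network need not reach consensus \cite{Moreau}. The closest distributed work is \cite{BNA}, which considers unbounded intervals in $\Re^n$ with messages of up to $n$ half-spaces. To our knowledge, no method with a fixed number of stored vectors was known to converge in norm for all orders of unlabeled operators, even for one agent and projections onto convex sets.

This paper gives such a method (Theorem 1). It applies to any number of agents and any finite number of operators, in any real Hilbert space. Each agent stores three vectors and sends one, together with a few scalars. The interaction weights are state-dependent, and no column sums are prescribed. The costs may be nonsmooth. In Euclidean spaces a simpler iteration suffices (Theorem 3). For one agent it is the iteration of \cite{AK} with coefficients chosen by feedback, and we bound its rate (Theorem 4).

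The basic operation is the optimal averaging of quadratic lower bounds of Drusvyatskiy, Fazel and Roy \cite{DFR}. The use of a rising lower bound to force norm convergence goes back to \cite{Haug}. The new idea is to repeatedly \emph{give up part of the lower bound and wait until the operators have proved it again}. This replaces the missing knowledge of when every operator has acted.

Section 2 collects the preliminaries, and Section 3 states the problem. Section 4 presents the algorithm and the convergence theorems. Section 5 works out an example, and Section 6 concludes. The longer proofs are in the appendices.

\emph{Notations:} $\HH$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The fixed point set of $T$ is $\Fix T$, the distance from $x$ to a set $S$ is $\dist(x,S)$, and $b_+=\max\{b,0\}$. For a convex function $f$, the symbol $\nabla f(x)$ stands for a fixed selection of a subgradient.

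\section{Preliminaries}

A function $f:\HH\to\Re$ is \emph{$\rho$-strongly convex} if $f-\frac{\rho}{2}\|\cdot\|^2$ is convex. A convex function that is bounded on bounded sets is Lipschitz on bounded sets and weakly lower semicontinuous. Its subgradients exist and are bounded on bounded sets \cite{BC}.

\begin{definition}
An operator $T:\HH\to\HH$ with $\Fix T\neq\emptyset$ is \emph{quasi-nonexpansive} if $\|T(x)-z\|\le\|x-z\|$ for all $x\in\HH$ and $z\in\Fix T$. We call it \emph{demiclosed} if $x\in\Fix T$ whenever $x_n\to x$ weakly and $\|x_n-T(x_n)\|\to0$.
\end{definition}

The fixed point set of a quasi-nonexpansive operator is closed and convex \cite{Dotson}. Nonexpansive operators are demiclosed \cite{BC}, and so are all continuous operators in finite dimensions.

\begin{definition}
A \emph{model} is a function $q(z)=v+\|z-x\|^2$, written $q=[x,v]$. Its \emph{center} is $\cen q=x$ and its \emph{value} is $\val q=v$.
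\end{definition}

A convex combination of models is a model, since
\begin{equation}\label{comb}
(1-\lambda)[x,v]+\lambda[y,w]=\big[(1-\lambda)x+\lambda y,\ (1-\lambda)v+\lambda w+\lambda(1-\lambda)\|x-y\|^2\big].
\end{equation}
The \emph{merge} $M(\mathcal S)$ of a finite family $\mathcal S$ of models is the convex combination of its members with the largest value. It exists by compactness and is unique by \eqref{comb}. Its coefficients maximize a concave quadratic over a simplex.

\begin{lemma}[cf.\ \cite{DFR}]\label{merge}
Let $M(\mathcal S)=[\bar x,\bar v]$. For all $[x,v],[y,w]\in\mathcal S$,
\[
v+\|\bar x-x\|^2\le\bar v,\qquad \|x-y\|^2\le4(\bar v-\min\{v,w\}).
\]
\end{lemma}

\begin{proof}
By \eqref{comb}, $(1-\lambda)\bar v+\lambda v+\lambda(1-\lambda)\|\bar x-x\|^2\le\bar v$ for $\lambda\in(0,1)$. Subtract $\bar v$, divide by $\lambda$ and let $\lambda\to0$. The second bound follows from the triangle inequality.
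\end{proof}

For a $2$-strongly convex $f$, the \emph{cost model} at $x$ is
\[
g_{f,x}(z):=f(x)+\langle\nabla f(x),z-x\rangle+\|z-x\|^2 .
\]
Its center is $x-\frac12\nabla f(x)$, and $g_{f,x}\le f$ on $\HH$. We call $[T(x),v]$ the \emph{moved model} of $[x,v]$.

\begin{lemma}\label{move}
If $T$ is quasi-nonexpansive, then for all $z\in\HH$,
\[
[T(x),v](z)\le[x,v](z)+2\|x-T(x)\|\dist(z,\Fix T).
\]
\end{lemma}

\begin{proof}
The difference of the two models is affine in $z$, has gradient $2(x-T(x))$, and is nonpositive on $\Fix T$.
\end{proof}

\begin{lemma}\label{gain}
Let $\mathcal S$ contain $[x,v]$, $[T(x),v]$ and $g_{f,x}$, and let $M(\mathcal S)=[\bar x,\bar v]$ with $\bar v\le v+\gamma$. Then
\[
\|\bar x-x\|\le\sqrt\gamma,\qquad \|x-T(x)\|\le2\sqrt\gamma,\qquad f(x)\le v+\gamma+\|\nabla f(x)\|\sqrt\gamma .
\]
\end{lemma}

\begin{proof}
Lemma \ref{merge} gives the first two bounds, and also $\bar v\ge g_{f,x}(\bar x)\ge f(x)-\|\nabla f(x)\|\,\|\bar x-x\|$.
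\end{proof}

\section{Problem Formulation}

There are $m\ge1$ agents and a finite set $\Omega^*$ of network configurations. Each $\omega^*\in\Omega^*$ specifies a set of \emph{active} agents. For each active agent $i$, it also specifies a set $\mathcal N_i^{in}(\omega^*)$ of in-neighbors and an operator $T_i(\omega^*,\cdot):\HH\to\HH$. A realization is a sequence $\omega=(\omega_0^*,\omega_1^*,\ldots)$ in $\Omega^*$, drawn from an arbitrary probability measure.

At time $t$, an active agent $i$ with state $x_{i,t}$ reads the current messages of its in-neighbors and observes the single vector $T_i(\omega_t^*,x_{i,t})$. An inactive agent does nothing. The agents have no identifiers. They do not know $t$, $\omega_t^*$, $\Omega^*$, $m$, or who reads their messages.

\begin{assumption}
Every $T_i(\omega^*,\cdot)$ is quasi-nonexpansive and demiclosed. The set of fixed-value points
\[
\mathcal C:=\bigcap_{\omega^*\in\Omega^*}\ \bigcap_{i\text{ active in }\omega^*}\Fix T_i(\omega^*,\cdot)
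\]
is nonempty.
\end{assumption}

\begin{assumption}
Every agent is active in some configuration. The union graph, which has an edge from $j$ to $i$ if $j\in\mathcal N_i^{in}(\omega^*)$ for some $\omega^*\in\Omega^*$, is strongly connected.
\end{assumption}

Agent $i$ can evaluate a private convex cost $f_i:\HH\to\Re$ and its subgradient.

\begin{problem}
Minimize $F(x):=\max_{1\le i\le m}f_i(x)$ subject to $x\in\mathcal C$.
\end{problem}

\begin{remark}
For $m=1$ this is Problem 1 of \cite{AK}, for a finite demiclosed family. For a common cost, it is the same problem with the operators divided among the agents. Private costs are combined by a maximum because anonymous agents that do not know their out-degrees cannot in general compute even an average \cite{HT}.
\end{remark}

\begin{remark}
A single agent that knew $\Omega^*$ and saw $\omega_t^*$ could skip operators until they came in cyclic order. Here the agent sees only the effect of the operator on its own state. In a network, moreover, no agent sees the whole configuration.
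\end{remark}

\section{Algorithm and Its Convergence}

We impose two more assumptions.

\begin{assumption}
Each $f_i$ is bounded on bounded sets and $\rho$-strongly convex, for a known $\rho>0$.
\end{assumption}

\begin{assumption}
Almost surely, every element of $\Omega^*$ occurs infinitely often.
\end{assumption}

Realizations with the property in Assumption 4 are called \emph{repetitive}. We multiply the costs by $2/\rho$ and take $\rho=2$ from now on. Problem 1 has a unique solution $x^*$, and we write $F^*=F(x^*)$.

Agent $i$ stores three models: the \emph{working model} $q_i=[x_i,v_i]$, whose center is its state, an \emph{anchor} $a_i$, and a \emph{checkpoint} $c_i$. It also stores an integer \emph{stage} $k_i$, a \emph{record} $R_i$, a \emph{counter} $L_i$, a \emph{target} $\tau_i$ and a \emph{radius} $r_i$. Its message is $(q_i,k_i,R_i,L_i)$. The stages $k$ with $2^e\le k<2^{e+1}$ form \emph{era} $e$. A second subscript $t$ denotes a variable just before the updates of time $t$.

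\medskip
\noindent\textbf{Algorithm 1.} Initially $q_i=a_i=c_i$ is the cost model of $f_i$ at an arbitrary point, and
\[
k_i=1,\qquad R_i=v_i,\qquad L_i=1+2\|x_i\|,\qquad \tau_i=R_i-1,\qquad r_i=\frac1{10L_i^2}.
\]
An agent $i$ that is active at time $t$ applies the following rules, with $\mathcal N=\mathcal N_i^{in}(\omega_t^*)\cup\{i\}$.
\begin{itemize}
\item[(R1)] Form $\tilde q=[T_i(\omega_t^*,x_i),v_i]$ and $g=g_{f_i,x_i}$. Let $k=\max_{j\in\mathcal N}k_j$ and $\mathcal Q=\{q_j:j\in\mathcal N,\ k_j=k\}$.
\item[(R2)] Update the record and the counter:
\begin{align*}
R_i&\leftarrow\max\Big\{\max_{j\in\mathcal N}R_j,\ \val M\big(\{q_j:j\in\mathcal N\}\cup\{\tilde q,g,a_i\}\big)\Big\},\\
L_i&\leftarrow\max_{j\in\mathcal N}L_j+1+2\|x_i-T_i(\omega_t^*,x_i)\|+2\|\cen g\|.
\end{align*}
\item[(R3)] If $k>k_i$, set $q_i\leftarrow M(\mathcal Q)$, enter stage $k$, and skip (R4).
\item[(R4)] Set $q_i\leftarrow M(\mathcal Q\cup\{\tilde q,g\})$. Then, with the new $x_i$ and $v_i$:
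\begin{itemize}
\item[(a)] if $v_i\ge\tau_i$, set $v_i\leftarrow v_i-1/k$ and enter stage $k+1$;
\item[(b)] otherwise, if $\|x_i-\cen c_i\|>r_i$, set $q_i\leftarrow M(\{q_i,c_i\})$ and then $c_i\leftarrow q_i$.
\end{itemize}
\end{itemize}
To \emph{enter stage} $l$, the agent first sets $a_i\leftarrow q_i$ if $l$ lies in a later era than $k_i$. In every case it then sets
\begin{equation}\label{enter}
k_i\leftarrow l,\qquad c_i\leftarrow q_i,\qquad \tau_i\leftarrow R_i-\frac1l,\qquad r_i\leftarrow\frac1{10\,l\,L_i^2}.
\end{equation}

The first merge in (R4) makes the new state a convex combination of the states in $\mathcal Q$, the operator output and a gradient step. Its coefficients act as state-dependent interaction weights. The counter is a weighted form of Lamport's logical clock \cite{Lamport}.

\subsection{Almost Sure Convergence}

The main result is the following.

\begin{theorem}
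Consider Problem 1 under Assumptions 1--3. For every initialization and every repetitive realization, Algorithm 1 satisfies
\[
\lim_{t\to\infty}\|x_{i,t}-x^*\|=0\quad\text{and}\quad\lim_{t\to\infty}v_{i,t}=F^*,\qquad i=1,\ldots,m .
\]
In particular, under Assumption 4 all states converge almost surely in norm to the solution.
\end{theorem}

\begin{remark}
The records are lower bounds on $F^*$, so they converge. Any sizable distance from the anchor would raise a record, so the states hardly move during a late era. Yet (R4a) gives up at least $1/2$ of value in each era. A bound regained without moving cannot be inherited from earlier eras, and must follow from the costs and operators used in the current one. This places the state near the solution of a subproblem, and there are only finitely many subproblems. The checkpoint and the counter ensure that the wait for each target ends.
\end{remark}

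\noindent\emph{Proof of Theorem 1.} The proof has four steps.

\emph{Step 1:} All models are lower bounds for $F$ on $\mathcal C$, and the states are bounded (Lemma \ref{bounded} in Appendix A).

\emph{Step 2:} The stages tend to infinity (Lemma \ref{stages} in Appendix B).

\emph{Step 3:} The steps, residuals and distances to the anchors tend to zero (Lemma \ref{vanish} in Appendix C).

\emph{Step 4:} The states approach a finite set, and therefore converge to $x^*$ (Lemma \ref{final} in Appendix D).\qed

\medskip
The choice $m=1$ and $f_1(x)=\|x-u\|^2$ gives a positive counterpart of the divergence theorems in \cite{Pasz,KM}.

\begin{corollary}
Let $T_1,\ldots,T_N$ be nonexpansive operators on $\HH$ with a common fixed point, for instance projections onto intersecting closed convex sets. Let them be presented without labels, in any order in which each occurs infinitely often. For every $u\in\HH$, Algorithm 1 with the cost $\|x-u\|^2$ converges in norm to the projection of $u$ onto $\bigcap_j\Fix T_j$.
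\end{corollary}

\subsection{Mean Square Convergence}

\begin{theorem}
Under Assumptions 1--4, Algorithm 1 satisfies $E[\|x_{i,t}-x^*\|^2]\to0$ for every $i$.
\end{theorem}

\begin{proof}
The state $x_{i,t}$ is a function of $\omega_0^*,\ldots,\omega_{t-1}^*$, so it is measurable. The bound in Lemma \ref{bounded}(iii) does not depend on $\omega$. Apply Theorem 1 and dominated convergence.
\end{proof}

\subsection{Distributed Optimization in Euclidean Spaces}

In finite dimensions only the working model is needed. With $\tilde q$, $g$ and the initial models as above, let each active agent compute
\begin{equation}\label{simple}
q_{i,t+1}=M\big(\{q_{j,t}:j\in\mathcal N_i^{in}(\omega_t^*)\cup\{i\}\}\cup\{\tilde q,g\}\big).
\end{equation}
In $\Re^n$ an agent then stores and sends $n+1$ numbers. Configurations that occur only finitely often can now be allowed, as in Assumption 4 of \cite{AK}.

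\begin{theorem}
Let $\HH=\Re^n$ and let Assumptions 1 and 3 hold. Let $\tilde K\subseteq\Omega^*$ be such that, with $\tilde K$ in place of $\Omega^*$, Assumption 2 holds and $\mathcal C$ is unchanged. If almost surely every element of $\tilde K$ occurs infinitely often, then all states generated by \eqref{simple} converge to $x^*$ almost surely and in mean square.
\end{theorem}

\noindent\emph{Proof.} See Appendix E.

\medskip
Now let there be one agent, always active, with cost $f$ and operator $T$. Then \eqref{simple} reads
\begin{equation}\label{AKform}
x_{t+1}=\alpha_t(x_t-\beta\nabla f(x_t))+(1-\alpha_t)\big((1-\eta_t)x_t+\eta_tT(\omega_t^*,x_t)\big),
\end{equation}
where $\beta=1/2$ and the merge determines $\alpha_t,\eta_t\in[0,1]$. This is the iteration of \cite{AK}, with coefficients fed back through the scalar $v_t$.

For $I\subseteq\Omega^*$ put $\mathcal C_I=\bigcap_{\omega^*\in I}\Fix T(\omega^*,\cdot)$, with $\mathcal C_\emptyset=\HH$. Call a nonempty time interval \emph{sufficient} if the set $I$ of configurations occurring in it satisfies $\min_{\mathcal C_I}f=F^*$. Let $n(t)$ be the largest number of disjoint sufficient intervals in $[0,t)$.

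\begin{theorem}
Let $m=1$, let $\HH$ be any real Hilbert space, and let Assumptions 1 and 3 hold. Suppose that for some $\kappa$,
\begin{equation}\label{reg}
\dist(x,\mathcal C_{\{\omega^*\}})\le\kappa\|x-T(\omega^*,x)\|,\qquad
\dist(x,\mathcal C_I)\le\kappa\max_{\omega^*\in I}\dist(x,\mathcal C_{\{\omega^*\}})
\end{equation}
for all $\omega^*$, all nonempty $I$, and all $x$ with $\|x-x^*\|^2\le F^*-v_0$. Then there is a constant $c$, independent of the realization, such that \eqref{simple} satisfies
\[
\|x_t-x^*\|^2\le F^*-v_t\le\frac{c}{n(t)}\qquad\text{whenever }n(t)\ge1 .
\]
\end{theorem}

\noindent\emph{Proof.} See Appendix F.

\begin{remark}
Pang \cite{Pang} proved a rate of this order for a generalized Haugazeau method under cyclic or most-violated-constraint control. In Theorem 4 the constant does not depend on the lengths of the intervals.
\end{remark}

\begin{remark}
Consider the operator $T(\omega^*,x)=W(\omega^*,x)x$ of \cite{AK}, with continuous doubly stochastic weights that are positive on the links of $\omega^*$. The kernel of $I-W(\omega^*,x)$ consists of the vectors that are constant on each component of the graph, so it does not depend on $x$. Compactness then gives the first inequality in \eqref{reg}. The second holds for any finitely many subspaces of a Euclidean space. Every interval with a connected union graph is sufficient. Thus Theorem 4 applies to the sum of costs considered in \cite{AK}. In that application the vector updates are local, but computing $\alpha_t$ and $\eta_t$ requires a few network-wide scalar sums.
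\end{remark}

\section{Example}

The following two-robot version of the warehouse example in \cite{AK} can be analyzed without simulation. Let $x=(x^1,x^2)\in\Re^2$ and
\[
f(x)=(x^1-1)^2+(x^2+1)^2 .
\]
There are two configurations. When the link is absent, $T$ is the identity. When it is present, each robot moves toward the other with the Cucker--Smale weight $w(x)=0.25/(1+|x^1-x^2|^2)$. Then $\mathcal C=\{x:x^1=x^2\}$ and $x^*=0$.

First consider \eqref{AKform} as proposed in \cite{AK}, with any $\beta\in(0,1)$ and any prescribed step sizes satisfying $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. When the link is absent,
\[
x^1_{t+1}-1=(1-2\beta\alpha_t)(x^1_t-1).
\]
Let the link be present only at times $t_1<t_2<\cdots$, chosen so that $\prod_{t_j<t<t_{j+1}}|1-2\beta\alpha_t|\le1/2$. For $\beta=1/2$ and $\alpha_t=1/(1+t)$, one may take $t_j=3^j$. Then
\[
|x^1_{t_{j+1}}-1|\le\tfrac12|x^1_{t_j+1}-1|\qquad\text{for all }j,
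\]
which rules out $x_t\to0$. The measure concentrated on this realization satisfies the assumptions of \cite{AK}. Hence the convergence theorems there do not hold as stated.

Now consider \eqref{simple}. Every cost model equals $f$, so Lemma \ref{merge} gives $f(x_t)\le v_t$ for all $t$. When the link is absent, every convex combination of $q_t$ and $f$ is at most $v_t$ at the point $x_t$, and therefore $q_{t+1}=q_t$. The robots stay where they are during a silence of any length. When the link is present, $\|x-T(\omega^*,x)\|=2w(x)\dist(x,\mathcal C)$, so \eqref{reg} holds. Theorem 4 gives $\|x_t\|^2\le c/n$ after $n$ activations of the link, however they are spaced.

\section{Conclusions and Future Work}

Strongly convex optimization over the fixed-value points of finitely many demiclosed quasi-nonexpansive operators can be solved with three stored vectors, assuming only that every configuration recurs. The convergence is in norm, holds in every real Hilbert space, and extends to anonymous agents on directed networks. In Euclidean spaces, one additional scalar is enough to repair the iteration of \cite{AK}.

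In infinite dimensions, the proof that every stage ends uses the recurrence of all configurations. Theorem 1 therefore does not cover configurations that occur only finitely often, and we have not treated infinite families. Other directions are a version that does not need $\rho$ and a rate for the distributed iteration.

\appendix

\section{}

\begin{lemma}\label{bounded}
For every realization, Algorithm 1 has the following properties.
\begin{itemize}
\item[(i)] Every model $q$ that it forms satisfies $q\le F$ on $\mathcal C$. In particular, all values and records are at most $F^*$.
\item[(ii)] Every working model held in a stage $k\ge2$ has value at least $\min_jR_{j,k-2}-2/(k-1)$.
\item[(iii)] $\|x_{i,t}-x^*\|^2\le F^*-v_{i,t}\le F^*-\min_jR_{j,0}+2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Cost models are at most $F$. The inequality $q\le F$ on $\mathcal C$ is preserved by moving a model (Lemma \ref{move}), by convex combinations, and by lowering a value.

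(ii) Records are nondecreasing. The largest stage grows by at most one per time step, so $k_{i,t}\le t+1$. Hence every target of stage $k-1$ is at least $\min_jR_{j,k-2}-1/(k-1)$. An agent that enters stage $k$ by (R4a) therefore satisfies the bound. Every other working model of stage $k$ arises by merging an earlier working model of that stage with other models, which cannot lower the value.

(iii) Evaluate (i) at $x^*$ and use (ii). In stage 1 we have $v_{i,t}\ge R_{i,0}$.
\end{proof}

In particular, the subgradients $\nabla f_i(x_{i,t})$ are bounded.

\section{}

In Appendices B--D the realization is repetitive. We use the following observation several times.

\smallskip
\noindent$(*)$ \emph{Suppose that, from some time on, the numbers $b_{i,t}$ are nondecreasing in $t$, and $b_{i,t+1}\ge b_{j,t}$ whenever $i$ reads $j$ at time $t$. Then they have a common limit, possibly infinite.}
\smallskip

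\noindent Indeed, every edge of the union graph recurs. The limits therefore cannot decrease along an edge, and the graph is strongly connected.

\begin{lemma}\label{stages}
For every agent $i$, $k_{i,t}\to\infty$.
\end{lemma}

\begin{proof}
Suppose not. By $(*)$, from some time on all agents remain in one stage $k$, with fixed targets $\tau_j$ and radii $r_j$. Every later update uses (R4), and the test in (R4a) fails. By $(*)$ and Lemma \ref{bounded}, the working values increase to a common limit $\bar v$, and
\begin{equation}\label{below}
\bar v\le\tau_j\qquad\text{for all }j .
\end{equation}

\emph{The states are confined to small balls.} We have $v_j\ge\val c_j$. By Lemma \ref{merge}, each replacement in (R4b) thus raises $\val c_j$ by at least $r_j^2/4$, so there are finitely many replacements. Afterwards $x_{j,t}$ stays in the closed ball $B_j$ of radius $r_j$ around $\cen c_j$.

Apply Lemmas \ref{merge} and \ref{gain} to the first merge in (R4), whose value is at most $\bar v$. Along the active times of $j$, the residual $\|x_{j,t}-T_j(\omega_t^*,x_{j,t})\|$ and the distances to the in-neighbors tend to zero, and $\limsup f_j(x_{j,t})\le\bar v$. Hence $B_j$ and $B_l$ are at distance zero whenever $j$ and $l$ are joined by an edge of the union graph. For each $\omega^*$ in which $j$ is active, let $z_{j,\omega^*}$ be a weak cluster point of $x_{j,t}$ along the times with $\omega_t^*=\omega^*$. Demiclosedness and weak lower semicontinuity give
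\begin{equation}\label{zj}
z_{j,\omega^*}\in B_j\cap\Fix T_j(\omega^*,\cdot),\qquad f_j(z_{j,\omega^*})\le\bar v .
\end{equation}

\emph{The record came from nearby balls.} Choose an agent $i$ with the largest radius $r$, and let $z$ be the center of $B_i$. Let $R$ and $L$ be its record and counter when it entered stage $k$, or their initial values if $k=1$. Then
\[
\tau_i=R-\frac1k,\qquad r=\frac1{10kL^2}.
\]
Call an initialization or an update of one agent an \emph{event}. An event \emph{feeds} an update if that update reads the variables which the event left, either as the agent's own or as a neighbor's. Let $\mathcal P$ consist of the event at which $i$ entered stage $k$ and all events linked to it by a chain of feeding.

Counters are at least 1 and grow by at least 1 along each link of a chain. So all counters in $\mathcal P$ are at most $L$, and every chain has at most $L-1$ links. A link either stays at one agent or follows an edge of the union graph. Thus, for every agent $j$ with an event in $\mathcal P$ and every $\omega^*$ in which $j$ is active,
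\begin{equation}\label{D}
\|z-z_{j,\omega^*}\|\le2r(L-1)+r\le D:=\frac1{5kL}.
\end{equation}

We claim that every model $q$ formed in an event of $\mathcal P$ with resulting counter $L'$ satisfies
\begin{equation}\label{penalty}
q(z)\le\bar v+D(2\|z\|+L'),\qquad 2\|\cen q\|\le L' .
\end{equation}
We use induction on time. Let $g$ be a cost model of agent $j$ with center $u$. Then $2\|u\|\le L'$. By convexity of $g$, \eqref{zj} and \eqref{D},
\[
g(z)\le g(z_{j,\omega^*})+2\|z-u\|D\le\bar v+D(2\|z\|+2\|u\|),
\]
so $g$ satisfies \eqref{penalty}. Next consider moving a model $[x,v]$ by $T=T_j(\omega^*,\cdot)$. By Lemma \ref{move}, \eqref{zj} and \eqref{D}, this raises the model at $z$ by at most $2\|x-T(x)\|D$. It raises twice the norm of the center by at most $2\|x-T(x)\|$. The increase of the counter in (R2) covers both changes. Convex combinations and lowering a value preserve \eqref{penalty}. This proves the claim.

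\emph{Contradiction.} The record $R$ is the value of some model $[y,R]$ formed in an event of $\mathcal P$. By \eqref{penalty} and $2\|z\|\le2\|z-y\|+L$,
\[
R+\|z-y\|^2\le\bar v+2D\|z-y\|+2DL .
\]
Therefore $R\le\bar v+D^2+2DL\le\bar v+11/(25k)$. This gives $\tau_i=R-1/k<\bar v$, contrary to \eqref{below}.
\end{proof}

\section{}

By $(*)$, the records increase to a common limit $\bar R\le F^*$. Let $\varepsilon_t$ be the largest of the following numbers:
\begin{itemize}
\item for every agent $i$: $\ \bar R-v_{i,t}$, $\ f_i(x_{i,t})-\bar R$, $\ \|x_{i,t}-\cen a_{i,t}\|$, $\ \|x_{i,t+1}-x_{i,t}\|$;
\item for every agent $i$ active at time $t$: $\ \|x_{i,t}-T_i(\omega_t^*,x_{i,t})\|$, and $\|x_{i,t}-x_{j,t}\|$ for $j\in\mathcal N_i^{in}(\omega_t^*)$.
\end{itemize}

\begin{lemma}\label{vanish}
We have $v_{i,t}\le\bar R$ for all $i$ and $t$, and $\varepsilon_t\to0$.
\end{lemma}

\begin{proof}
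An inactive agent keeps its variables until its next activation, so it suffices to consider active times. The working model takes part in the merge in (R2), whose value is at most $\bar R$. Hence $v_{i,t}\le\bar R$. Lemmas \ref{bounded}(ii) and \ref{stages} now give $v_{i,t}\to\bar R$. The anchor is a working model from the agent's current era, so $\val a_{i,t}\to\bar R$ as well.

Lemmas \ref{merge} and \ref{gain}, applied to the merge in (R2), then control all the listed quantities except the step $\|x_{i,t+1}-x_{i,t}\|$. Under (R3), the new state is a convex combination of states of in-neighbors, whose distances to $x_{i,t}$ tend to zero. Under (R4) there are at most two merges, each with value at most $\bar R$. By Lemma \ref{merge}, each moves the state by at most $(\bar R-v_{i,t})^{1/2}$. So the steps tend to zero too.
\end{proof}

\section{}

\begin{lemma}\label{final}
For every agent $i$, $x_{i,t}\to x^*$ in norm. Moreover $\bar R=F^*$.
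\end{lemma}

\begin{proof}
For a nonempty set $I$ of pairs $(j,\omega^*)$ with $j$ active in $\omega^*$, define
\[
\mathcal C_I=\bigcap_{(j,\omega^*)\in I}\Fix T_j(\omega^*,\cdot),\qquad F_I=\max_{(j,\omega^*)\in I}f_j .
\]
Let $p_I$ be the unique minimizer of $F_I$ on $\mathcal C_I$. The set $P$ of all these points is finite. We show that the states approach $P$.

\emph{States within one era.} Put $\delta_e=\sup\{\varepsilon_t:t\ge2^e-1\}$, so that $\delta_e\to0$. No agent is in era $e$ before time $2^e-1$, and an agent keeps the same anchor throughout an era. Hence any two states held by one agent in era $e$ are within $2\delta_e$ of each other.

Write $l\to_e j$ if, at some time $t$, the family $\mathcal Q$ of agent $j$ includes the working model of agent $l$, and $l$ is in era $e$. Then $j$ is in era $e$ at time $t$ if it uses (R4), and at time $t+1$ if it uses (R3). In both cases some era-$e$ state of $j$ is within $2\delta_e$ of an era-$e$ state of $l$.

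Call an update a \emph{completion of era $e$} if the agent enters stage $2^{e+1}$ by (R4a). Each era has at most $m$ completions. Fix one, made by agent $i$, and let $[y,v]$ be the resulting working model. Let $J$ consist of $i$ and all agents joined to $i$ by a directed path of the relation $\to_e$. A shortest such path has at most $m$ vertices, so
\begin{equation}\label{near}
\text{every state held in era $e$ by an agent of $J$ is within $4m\delta_e$ of $y$.}
\end{equation}
Let $I$ be the set of pairs $(j,\omega_t^*)$ such that $j\in J$ is active and in era $e$ at time $t$.

\emph{The bound has been proved again.} Fix $z\in\mathcal C_I$, and for $2^e\le k\le2^{e+1}$ put
\[
U_k=\max\Big\{F_I(z),\ \bar R+(\|z-y\|+4m\delta_e)^2-\sum_{l=2^e}^{k-1}\frac1l\Big\}.
\]
We claim that $q(z)\le U_k$ for every working model $q$ held by an agent of $J$ in a stage $k$ of era $e$. For $k=2^e$ this follows from \eqref{near} and $\val q\le\bar R$.

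For the other stages we use induction on time. Consider a merge in (R3) or (R4) made by an agent of $J$, where the number $k$ of (R1) lies in era $e$. Its members are of three kinds:
\begin{itemize}
\item working models of stage $k$ held earlier by agents of $J$, including the checkpoint;
\item the moved model of such a model, under an operator that fixes $z$;
\item a cost model that is at most $F_I$.
\end{itemize}
Each member is at most $U_k$ at $z$, and so is the merge. If (R4a) then lowers the value, the result at $z$ is at most $U_k-1/k\le U_{k+1}$. This proves the claim. It also proves that $[y,v](z)\le U_{2^{e+1}}$.

Since $\sum_{l=2^e}^{2^{e+1}-1}1/l\ge1/2$, the choice $z=p_I$ gives
\[
v+\|p_I-y\|^2\le\max\Big\{F_I(p_I),\ \bar R+(\|p_I-y\|+4m\delta_e)^2-\frac12\Big\}.
\]
Here $v\ge\bar R-\delta_e$, and $\|p_I-y\|$ is bounded uniformly over all completions. For large $e$, the second term of the maximum is therefore smaller than the left side. Consequently
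\begin{equation}\label{key}
\|p_I-y\|^2\le F_I(p_I)-\bar R+\delta_e .
\end{equation}

\emph{Completions approach $P$.} Suppose that a set $I$ arises from infinitely many completions, and let $p$ be a weak cluster point of their centers $y$. Fix $(j,\omega^*)\in I$. By \eqref{near}, each of these centers is within $4m\delta_e$ of a point $x$ with
\[
\|x-T_j(\omega^*,x)\|\le\delta_e,\qquad f_j(x)\le\bar R+\delta_e .
\]
Demiclosedness and weak lower semicontinuity give $p\in\Fix T_j(\omega^*,\cdot)$ and $f_j(p)\le\bar R$. Thus $p\in\mathcal C_I$ and $F_I(p_I)\le F_I(p)\le\bar R$. There are finitely many sets $I$, so this applies to all but finitely many completions. By \eqref{key}, every completion of a sufficiently late era $e$ satisfies $\dist(y,P)\le\sqrt{\delta_e}$.

\emph{Conclusion.} An agent enters era $e+1$ either by a completion, or by (R3) from an agent that entered this era earlier. Hence every state held in era $e+1$ is within $4m\delta_{e+1}$ of the center produced by some completion of era $e$. By Lemma \ref{stages}, $\dist(x_{i,t},P)\to0$ for every $i$.

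The set $P$ is finite and the steps tend to zero, so each sequence $x_{i,t}$ converges in norm. Every edge of the union graph recurs and $\varepsilon_t\to0$, so all agents have the same limit $\bar x$. Every configuration recurs, so demiclosedness gives $\bar x\in\mathcal C$. Finally, $F(\bar x)\le\bar R\le F^*$ by Lemma \ref{vanish}. Therefore $\bar x=x^*$ and $\bar R=F^*$.
\end{proof}

\section{}

\noindent\emph{Proof of Theorem 3.} We adapt the cluster point argument of \cite{EKN} to models. Fix a realization in which every element of $\tilde K$ occurs infinitely often. As in Lemma \ref{bounded}, all models are at most $F$ on $\mathcal C$. The values are nondecreasing, so $\|x_{i,t}-x^*\|^2\le F^*-v_{i,0}$. By $(*)$, applied to the union graph of $\tilde K$, the values have a common limit $\bar v\le F^*$. By Lemmas \ref{merge} and \ref{gain}, the residuals and the distances to in-neighbors tend to zero, and $\limsup_tf_i(x_{i,t})\le\bar v$.

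Let $(p_1,\ldots,p_m)$ be a cluster point of $(x_{1,t},\ldots,x_{m,t})$. Then $f_i(p_i)\le\bar v$. By demiclosedness and the finiteness of $\Omega^*$, there is $\epsilon>0$ with two properties. First, distinct points among the $p_i$ are more than $3\epsilon$ apart. Second, if $T_i(\omega^*,\cdot)$ does not fix $p_i$, then its residual is at least $\epsilon$ at every point within $\epsilon$ of $p_i$.

Suppose that $t$ is large and $\|x_{i,t}-p_i\|\le\epsilon$ for all $i$. Then the operator of each active agent $i$ fixes $p_i$, and each of its in-neighbors $j$ has $p_j=p_i$. Its cost model is at most $\bar v$ at $p_i$. Hence
\[
V_t:=\max\{\bar v,\ q_{1,t}(p_1),\ldots,q_{m,t}(p_m)\}
\]
satisfies $V_{t+1}\le V_t$.

Along the subsequence defining the cluster point, $V_s-\min_jv_{j,s}\to0$. Take a large $s$ for which this number is at most $\epsilon^2$. Induction on $t\ge s$ gives
\[
\|x_{i,t}-p_i\|^2=q_{i,t}(p_i)-v_{i,t}\le V_s-\min_jv_{j,s}.
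\]
Thus $x_{i,t}\to p_i$. The recurring edges force all $p_i$ to equal one point $p$, and the recurring operators force $p\in\mathcal C$. Since $F(p)\le\bar v\le F^*$, we have $p=x^*$. Mean square convergence follows by dominated convergence.\qed

\section{}

\noindent\emph{Proof of Theorem 4.} Put $\Gamma_t=F^*-v_t$. This sequence is nonincreasing, and $\|x_t-x^*\|^2\le\Gamma_t$ as before. All points used below lie in a fixed bounded set. The constants in $O(\cdot)$ depend only on the problem and the initial model.

Let $[s,u)$ be a sufficient interval and let $\gamma=v_u-v_s$. By Lemma \ref{gain}, all residuals in the interval are at most $2\sqrt\gamma$, and $f(x_s)\le v_s+O(\sqrt\gamma)$. Let $I_j$ consist of the first $j$ distinct configurations in the interval, with $I_0=\emptyset$. Let $z_j$ be the projection of $x_s$ onto $\mathcal C_{I_j}$, and put $d_j=\sqrt\gamma+\|x_s-z_j\|$. Then $d_0=\sqrt\gamma$ and
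\begin{equation}\label{fz}
f(z_j)\le v_s+O(d_j).
\end{equation}

Let $t$ be the time of the first occurrence of the next new configuration, and let $z\in\mathcal C_{I_j}$. All operators used in $[s,t)$ fix $z$, so $q_t(z)\le\max\{q_s(z),f(z)\}$. Since $v_t\ge v_s$, this gives
\[
\|x_t-x_s\|\le2\|x_s-z\|+(f(z)-v_s)_+^{1/2}.
\]
Using the first inequality of \eqref{reg} at $x_t$ and the second at $x_s$, we obtain
\begin{equation}\label{rec}
d_{j+1}=O\big(d_j+\|x_s-z\|+(f(z)-v_s)_+^{1/2}\big).
\end{equation}

Choose $\sigma>0$ so that, for every $I\subseteq\Omega^*$, the number $\min_{\mathcal C_I}f$ either equals $F^*$ or is at most $F^*-2\sigma$. Let $h\le|\Omega^*|$ be the first index with $\min_{\mathcal C_{I_h}}f=F^*$. By \eqref{fz}, $\Gamma_s=O(d_h)$.

Suppose first that $\Gamma_s>\sigma$. Taking $z=z_j$ in \eqref{rec} gives $d_{j+1}=O(\sqrt{d_j})$. Hence $\sigma=O(\gamma^{2^{-h-1}})$, so $\gamma$ is bounded below by a positive constant.

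Suppose next that $\Gamma_s\le\sigma$. For $j<h$, the minimizer $p$ of $f$ on $\mathcal C_{I_j}$ satisfies $f(p)\le v_s-\sigma$. Take
\[
z=(1-\theta)z_j+\theta p,\qquad \theta=\min\{1,(f(z_j)-v_s)_+/\sigma\}.
\]
Convexity gives $f(z)\le v_s$, and \eqref{fz} gives $\|x_s-z\|=O(d_j)$. By \eqref{rec}, $d_{j+1}=O(d_j)$. Hence $\Gamma_s=O(\sqrt\gamma)$.

Since $\Gamma_s\le\Gamma_0$, both cases yield $\Gamma_u\le\Gamma_s-\Gamma_s^2/c$ for one constant $c$. If $\Gamma_u>0$, this implies $1/\Gamma_u\ge1/\Gamma_s+1/c$. Summing over $n(t)$ disjoint sufficient intervals gives $\Gamma_t\le c/n(t)$.\qed

\end{document}
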